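# THE PRICE OF UNMIXING: MINIMAX MEASUREMENT COMPLEXITY FOR LATENT LINEAR MECHANISMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When several causal mechanisms act on the same variables and only their sum is recorded, occasional measurements of the individual states can help to separate them. We determine how many such measurements are needed, for every schedule fixed in advance. We consider $K\ge2$ independent linear temporal structural equation models on $d\ge6$ variables with a fixed maximum lag $L$. The models are uniformly stable and well conditioned, their instantaneous graphs are acyclic, and their noise is sub-exponential with fourth cumulants bounded away from zero. For a schedule with $m$ measurement times, of which $n_\ell$ pairs are exactly $\ell$ steps apart, define
$$N=\min_{1\le\ell\le L}n_\ell+\frac mK .$$
In the minimax sense, recovering all graphs with edge magnitudes at least $\beta\le1/4$ is possible if and only if $N$ is at least of order $\log(Kd)/\beta^2$. The lower bound holds for known Laplace noise, even if the aggregate is observed forever. For $d\ge24$, it also holds for connected models with pairwise distinct aggregate laws, provided the record has length at most $4^d/(50K)$. A polynomial-time moment estimator attains the bound. In the worst case, isolated measurements are therefore $\Theta(K)$ times less valuable than consecutive ones.

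## 1 INTRODUCTION

Temporal causal discovery asks which variables influence one another, and with what delay. Standard methods fit one system to one observed series (Hyvärinen et al., 2010; Pamfil et al., 2020). A sensor may instead record the sum of several systems, each with its own graph.

Anonymous (2027) formalizes this setting and adds sparse measurements that reveal every mechanism's state. Their method, UCD, tracks latent histories with a particle filter and fits the graphs at the measurement times. Empirically, its accuracy improves with sequence length and measurement rate, declines with the number of mechanisms, and collapses without measurements. Their theory gives a conditional generic identifiability result, but no bound on the amount of data required.

Since state measurements are the scarce resource, it matters how far any method could reduce their number. The answer might depend on their placement in time, on the number of mechanisms, and on the length of the aggregate record.

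We show that a single quantity, the effective sample size $N$ above, gives the worst-case answer. Our results concern the stable, well-conditioned, non-Gaussian linear models of Definition 3.3 and schedules that do not depend on the data. Upper-bound constants depend only on $L$ and a regularity parameter. The main contributions are:

(i) We prove that exact graph recovery requires $N\gtrsim\log(Kd)/\beta^2$ for every schedule, when $K\ge2$, $d\ge6$ and $\beta\le1/4$. This holds with known Laplace noise and an infinite aggregate record.

(ii) For $d\ge24$, we extend the bound to connected, bounded-degree models whose aggregate laws are pairwise distinct, for all $T\le4^d/(50K)$. Distinguishable models can thus require exponentially long aggregate records.

(iii) We give a polynomial-time estimator that matches the bound in $K$, $d$, $\beta$ and the schedule. It recovers lagged and oriented instantaneous edges without inferring latent trajectories.

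(iv) We derive the cost of common schedules. Consecutive measurements save a factor of order $K$ over isolated ones. Random measurement at rate $\rho$ has effective size of order $T\rho(\rho+1/K)$, with a change of regime at $\rho=1/K$.

## 2 RELATED WORKS

**Sums of Latent Processes** Sums of autoregressions go back at least to Granger & Morris (1976). Gourieroux & Jasiak (2023) identify overcomplete mixtures of independent first-order sources. The observation model studied here is due to Anonymous (2027). In a different aggregation problem, *Causal Discovery from Batched Marginal Tables* (2027) obtains guarantees through an information index summed over batches. These works do not determine the cost of a schedule of mechanism-state measurements.

**Partially Observed Autoregressions** Estimating autocovariances from the available pairs is classical (Parzen, 1963). Chen & Zadrozny (1998) use cross-moments with frequently observed series, and Tank et al. (2019) study structural identifiability at mixed frequencies. Jalali & Willett (2018) give high-dimensional upper bounds with missing entries.

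The closest minimax analysis is that of Dalle & De Castro (2022), for one Gaussian first-order process with randomly sampled coordinates. Under independent sampling their effective sample size is $T\rho^2$. They leave a gap for dependent sampling and do not treat higher lags. Our observation model is different, because it includes an aggregate contaminated by unknown, dynamic mechanisms. In this model we obtain matching bounds for every schedule and every fixed lag order, with instantaneous effects included. The aggregate contributes the term $m/K$.

**Non-Gaussian Structure Learning** Non-Gaussian noise identifies instantaneous directions (Shimizu et al., 2006; Hyvärinen et al., 2010). High-dimensional guarantees for fully observed independent samples include Wang & Drton (2020) and Oh et al. (2026). Our linear programs adapt those of Cai et al. (2011) and Han et al. (2015). The additional difficulty here is that a mechanism's regression residuals may never be observed.

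## 3 PRELIMINARIES

We follow the notation of Anonymous (2027), with matrices transposed to act on column vectors. We write $|\cdot|_p$ for vector norms and $|\mathbf M|_{\max}$ for the largest absolute entry of a matrix. The norm $\|\mathbf M\|$ is the larger of the maximum absolute row sum and the maximum absolute column sum. It is submultiplicative. The symbol $C$ denotes constants that depend only on $L$ and the parameter $R$ below, and may change between lines.

**Definition 3.1 (Linear mechanisms).** Mechanism $k\in\{1,\dots,K\}$ is a stationary process in $\mathbb R^d$ satisfying
$$\mathbf z_{k,t}=\mathbf W_k\mathbf z_{k,t}+\sum_{\ell=1}^L\mathbf A_k^{(\ell)}\mathbf z_{k,t-\ell}+\mathbf S_k\boldsymbol\eta_{k,t},\qquad \mathbf z_{k,t}=\sum_{h\ge0}\boldsymbol\Psi_{k,h}\boldsymbol\eta_{k,t-h}.\tag{1}$$
Here $\mathbf W_k$ is acyclic and $\mathbf S_k$ is diagonal with positive entries. All noise coordinates are independent, identically distributed over time, centered, and of unit variance. The *graph* of mechanism $k$ consists of the supports of $\mathbf W_k,\mathbf A_k^{(1)},\dots,\mathbf A_k^{(L)}$.

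**Definition 3.2 (Observations and effective sample size).** We observe $\mathbf x_t=\sum_k\mathbf z_{k,t}$ for $1\le t\le T$. We also observe every $\mathbf z_{k,t}$ for $t$ in a fixed schedule $\mathcal O\subseteq\{L+1,\dots,T\}$. Set
$$m=|\mathcal O|,\qquad n_\ell=|\{t\in\mathcal O:t-\ell\in\mathcal O\}|,\qquad N=\min_{1\le\ell\le L}n_\ell+\frac mK.\tag{2}$$

**Definition 3.3 (Regular models).** Fix $L\ge1$ and $R\ge\max\{4,L\}$. Let $\boldsymbol\zeta_{k,t}$ stack $\mathbf z_{k,t},\dots,\mathbf z_{k,t-L}$, and let $\boldsymbol\Gamma_k$ be its covariance. The class $\mathcal M$ contains the models satisfying, for all $k$, $j$ and $h\ge0$:

- **(R1)** $\mathbb E\exp(|\eta^j_{k,t}|/R)\le2$, and the fourth cumulant of $\eta^j_{k,t}$ has magnitude in $[1/R,R]$;
- **(R2)** $\|\boldsymbol\Psi_{k,h}\|\le Re^{-h/R}$;
- **(R3)** $\|\boldsymbol\Gamma_k^{-1}\|\le R$.

The subclass $\mathcal M_\beta$ also requires every nonzero edge coefficient to have magnitude at least $\beta$.

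Condition (R2) quantifies stability, and (R3) is the usual conditioning requirement for entrywise precision estimation. We assume neither genericity nor faithfulness, and different mechanisms may coincide. A procedure is *reliable* on a family if, under every member, it returns all $K$ graphs correctly with probability at least $0.9$.

## 4 METHOD

The estimator uses only moments with at most one factor away from the measurement time. It treats mechanisms separately, so we drop the index $k$.

### 4.1 MOMENTS UNDER ADDITIVE OBSERVATIONS

For $0\le\ell\le L$, define
$$\Sigma_\ell(i,a)=\operatorname{Cov}(z^i_t,z^a_{t-\ell}),\qquad Q_\ell(i,j,a)=\operatorname{cum}(z^i_t,z^i_t,z^j_t,z^a_{t-\ell}).\tag{3}$$
Cumulants are multilinear and vanish when their arguments split into independent groups. Hence replacing $z^a_{t-\ell}$ by $x^a_{t-\ell}$ changes neither quantity. For each lag we choose a set of times $J$, a process $U$, and a scale $\sigma$:
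$$(J,U_t,\sigma)=\begin{cases}\big(\{t\in\mathcal O:t-\ell\in\mathcal O\},\ z^a_{t-\ell},\ 1\big),&n_\ell\ge m/K,\\[2pt] \big(\mathcal O,\ x^a_{t-\ell}/\sqrt K,\ \sqrt K\big),&n_\ell<m/K.\end{cases}\tag{4}$$
Both $\mathbf z_t$ and $U_t$ are observed for $t\in J$. Since $n_0=m$, for every $0\le\ell\le L$ we have
$$|J|/\sigma^2=\max\{n_\ell,m/K\}\ge N/2.\tag{5}$$
In either case,
$$\begin{aligned}\Sigma_\ell(i,a)&=\sigma\,\mathbb E[z^i_tU_t],\\ Q_\ell(i,j,a)&=\sigma\Big(\mathbb E[(z^i_t)^2z^j_tU_t]-\mathbb E[(z^i_t)^2]\,\mathbb E[z^j_tU_t]-2\,\mathbb E[z^i_tz^j_t]\,\mathbb E[z^i_tU_t]\Big).\end{aligned}\tag{6}$$

Given a failure probability $\alpha$, put $\Lambda=\log(15K(L+1)d^3/\alpha)$ and $\delta=\sqrt{\Lambda/|J|}$. We estimate each expectation in Eq. (6) by its average over $J$, after clipping every factor to $[-\delta^{-1/8},\delta^{-1/8}]$.

The matrices $\Sigma_\ell$ and their transposes are the blocks of $\boldsymbol\Gamma$, so this gives an estimate $\widehat{\boldsymbol\Gamma}$. It also gives estimates $\widehat{\mathbf q}_{ij}$ of the vectors $\mathbf q_{ij}=(Q_\ell(i,j,a))_{\ell,a}\in\mathbb R^{(L+1)d}$.

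### 4.2 CAUSAL COEFFICIENTS FROM TWO LINEAR SYSTEMS

Let $\mathbf G=\boldsymbol\Psi_0=(\mathbf I-\mathbf W)^{-1}\mathbf S$, with columns $\mathbf g_i$, and let $\mathbf D=\mathbf G^{-1}$. Write $s_i=G_{ii}$ for the noise scale and $\kappa_i$ for the fourth cumulant of $\eta^i_t$. Our target is the $i$th row $\mathbf f_i^{\mathsf T}$ of
$$[\,\mathbf I-\mathbf W,\ -\mathbf A^{(1)},\ \dots,\ -\mathbf A^{(L)}\,].$$
Its $i$th entry is $1$, and $\mathbf f_i^{\mathsf T}\boldsymbol\zeta_t=s_i\eta^i_t$. Current noise is independent of past states, so
$$\boldsymbol\Gamma\mathbf f_i=s_i(\mathbf g_i;\mathbf 0).\tag{7}$$

**Isolating one source.** For $i\le d$, let $\boldsymbol\omega_i$ solve
$$\boldsymbol\Gamma\boldsymbol\omega_i=\mathbf e_i.\tag{8}$$
By Eq. (7) and $\mathbf G\mathbf D=\mathbf I$, we have $\boldsymbol\omega_i=\sum_uD_{ui}\mathbf f_u/s_u$. Thus $\boldsymbol\omega_i^{\mathsf T}\boldsymbol\zeta_t=\sum_uD_{ui}\eta^u_t$.

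The matrices $\mathbf G$ and $\mathbf D$ are triangular in the same causal order, so $G_{iu}D_{ui}=\mathbf 1\{u=i\}$. In control theory, this is the familiar fact that the relative gain array (Bristol, 1966) of a triangular matrix is the identity. Consequently,
$$\mathbf q_{ij}^{\mathsf T}\boldsymbol\omega_i=\sum_u\kappa_uG_{iu}^2G_{ju}D_{ui}=\kappa_is_iG_{ji}.\tag{9}$$

**Recovering the structural equation.** Let $\mathbf v_i=(\mathbf q_{ij}^{\mathsf T}\boldsymbol\omega_i)_{j\le d}=\kappa_is_i\mathbf g_i$. By Eq. (7), the solution of
$$\boldsymbol\Gamma\boldsymbol\phi_i=(\mathbf v_i;\mathbf 0)\tag{10}$$
is $\boldsymbol\phi_i=\kappa_i\mathbf f_i$. Therefore
$$\mathbf f_i=\boldsymbol\phi_i/(\boldsymbol\phi_i)_i,\qquad s_i^2=(\mathbf v_i)_i/(\boldsymbol\phi_i)_i.\tag{11}$$

### 4.3 CONSTRAINED OPTIMIZATION

The matrix $\widehat{\boldsymbol\Gamma}$ may be singular. We solve the empirical versions of Eqs. (8) and (10) by the linear program
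$$\operatorname{LP}(\mathbf b,B)\in\operatorname*{arg\,min}_{|\mathbf u|_1\le B}|\widehat{\boldsymbol\Gamma}\mathbf u-\mathbf b|_\infty,\tag{12}$$
with $B=R$ and $B=R^4$, respectively. We then apply Eq. (11). The total cost is $O(KLd^3m)$ arithmetic operations and $2Kd$ linear programs. The estimator needs $R$ but not the noise distributions. Appendix A.1 lists its steps.

## 5 RESULTS

### 5.1 RECOVERY GUARANTEE

**Theorem 5.1 (Upper bound).** Let the model belong to $\mathcal M$, let $0<\alpha\le1/2$, and suppose $N\ge C\log(Kd/\alpha)$. With probability at least $1-\alpha$, the estimator of Section 4 recovers every entry of every $\mathbf W_k$, $\mathbf A_k^{(\ell)}$ and $\mathbf S_k^2$ within
$$C\sqrt{\frac{\log(Kd/\alpha)}{N}}.$$
In particular, for $0<\beta\le1$, thresholding at $\beta/2$ is reliable on $\mathcal M_\beta$ whenever $N\ge C\log(Kd)/\beta^2$.

### 5.2 LOWER BOUNDS

**An unlimited aggregate record.** The estimator uses the aggregate only in the $L$ steps preceding each measurement. In the worst case, the rest of the record is worth at most a constant factor.

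**Theorem 5.2 (Lower bound for every schedule).** There is a universal $c>0$ with the following property. Let $K\ge2$, $d\ge6$ and $0<\beta\le1/4$. For every schedule there is a finite family in $\mathcal M_\beta$, with unit-variance Laplace noise and $\mathbf S_k=\mathbf I$, on which reliability requires
$$N\ge c\,\frac{\log(Kd)}{\beta^2}.\tag{13}$$
This holds even if the procedure knows the family and observes $\mathbf x_t$ for all $t\in\mathbb Z$. If the graphs are required only up to relabeling of mechanisms, Eq. (13) holds with $\log d$ in place of $\log(Kd)$.

An entrywise error below $\beta/2$ would reveal the graphs. Thus, for $K\ge2$ and $d\ge6$, the minimax entrywise error over $\mathcal M$ at confidence $0.9$ is at least of order $\min\{1,\sqrt{\log(Kd)/N}\}$. The rate of Theorem 5.1 is therefore optimal.

In the construction, two mechanisms exchange the lagged parents of one variable. Simply moving an edge would not suffice, because it changes the child's marginal law, which one measurement can detect regardless of $K$. Exchanging parents preserves both the law of a single measurement and the law of the whole aggregate process.

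**Connected mechanisms.** The aggregate laws in Theorem 5.2 coincide exactly. The bound survives the removal of this symmetry.

**Theorem 5.3 (Lower bound with distinct aggregate laws).** Let $K\ge2$, $d\ge24$, $0<\beta\le1/4$ and $T\le4^d/(50K)$. For every schedule there is a finite family in $\mathcal M_\beta$, with the noise of Theorem 5.2, such that:

1. each mechanism's graph, with lags collapsed, is weakly connected and has in-degree and out-degree at most two;
2. distinct members have distinct aggregate autocovariances;
3. reliability from the observations of Definition 3.2 requires Eq. (13), with $\log d$ in place of $\log(Kd)$ for recovery up to relabeling.

For example, take the default sizes $d=30$, $K=3$ and $L=2$ of Anonymous (2027), with $\beta=1/4$ and no state measurements. On this family, recovery up to relabeling needs more than $10^{15}$ time steps.

### 5.3 EFFECT OF THE MEASUREMENT SCHEDULE

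**Corollary 5.4 (Common schedules).** Let $K\ge2$, $d\ge6$ and $0<\beta\le1/4$, and put $N_*=\log(Kd)/\beta^2$. Up to constants depending on $L$ and $R$, the following conditions are necessary and sufficient for reliability on $\mathcal M_\beta$.

| Schedule | Condition |
|---|---|
| $m\ge2L$ consecutive times | $m\gtrsim N_*$ |
| Any schedule with $n_\ell=0$ for some $1\le\ell\le L$ | $m\gtrsim KN_*$ |
| Each time independently with probability $\rho$, where $T\ge4L$ | $T\rho(\rho+1/K)\gtrsim N_*$ |

Since $N\le2m$ always, consecutive measurement is an optimal fixed design up to constants. Measuring every second step falls in the second row, although it reveals half of all states. Under random measurement, the aggregate improves the order of the effective sample size only when $\rho\ll1/K$.

## 6 CONCLUSION

For regular linear mechanisms and fixed schedules, the worst-case difficulty of unmixing is governed by $\min_\ell n_\ell+m/K$. A pair of measurements at the relevant lag supplies one unit of information, while a measurement paired with the aggregate supplies order $1/K$. A moment estimator attains this rate. No procedure, including UCD with any number of particles, can improve its order.

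## REFERENCES

Anonymous. Unmixing causal dynamics: Learning latent mechanisms from aggregate time series. Under review at *ICLR*, 2027.

L. Birgé. A new lower bound for multiple hypothesis testing. *IEEE Transactions on Information Theory*, 51(4), 2005.

E. Bristol. On a new measure of interaction for multivariable process control. *IEEE Transactions on Automatic Control*, 11(1), 1966.

T. Cai, W. Liu, and X. Luo. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *Journal of the American Statistical Association*, 106, 2011.

*Causal discovery from batched marginal tables: Information loss, sharp thresholds and finite-sample recovery.* arXiv:2612.47709, 2027.

B. Chen and P. Zadrozny. An extended Yule–Walker method for estimating a vector autoregressive model with mixed-frequency data. *Advances in Econometrics*, 13, 1998.

G. Dalle and Y. De Castro. Minimax estimation of partially-observed vector autoregressions. arXiv:2106.09327, 2022.

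J. Fan, W. Wang, and Z. Zhu. A shrinkage principle for heavy-tailed data: High-dimensional robust low-rank matrix recovery. *Annals of Statistics*, 49(3), 2021.

C. Gourieroux and J. Jasiak. Dynamic deconvolution and identification of independent autoregressive sources. *Journal of Time Series Analysis*, 44, 2023.

C. Granger and M. Morris. Time series modelling and interpretation. *Journal of the Royal Statistical Society A*, 139, 1976.

F. Han, H. Lu, and H. Liu. A direct estimation of high dimensional stationary vector autoregressions. *Journal of Machine Learning Research*, 16, 2015.

A. Hyvärinen, K. Zhang, S. Shimizu, and P. Hoyer. Estimation of a structural vector autoregression model using non-Gaussianity. *Journal of Machine Learning Research*, 11, 2010.

A. Jalali and R. Willett. Missing data in sparse transition matrix estimation for sub-Gaussian vector autoregressive processes. arXiv:1802.09511, 2018.

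S. Oh, S. Han, and G. Park. The statistical cost of causal discovery with feedback. arXiv:2609.34050, 2026.

R. Pamfil et al. DYNOTEARS: Structure learning from time-series data. In *AISTATS*, 2020.

E. Parzen. On spectral analysis with missing observations and amplitude modulation. *Sankhyā A*, 25, 1963.

Y. Polyanskiy and Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Transactions on Information Theory*, 62(7), 2016.

S. Shimizu, P. Hoyer, A. Hyvärinen, and A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *Journal of Machine Learning Research*, 7, 2006.

A. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, 2, 1959.

A. Tank, E. Fox, and A. Shojaie. Identifiability and estimation of structural vector autoregressive models for subsampled and mixed-frequency time series. *Biometrika*, 106(2), 2019.

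Y. S. Wang and M. Drton. High-dimensional causal discovery under non-Gaussianity. *Biometrika*, 107(1), 2020.

W. B. Wu. Nonlinear system theory: Another look at dependence. *Proceedings of the National Academy of Sciences*, 102(40), 2005.

## A APPENDIX

### A.1 Estimation Scheme

**Algorithm 1.** For each mechanism:

1. Compute $\widehat{\boldsymbol\Gamma}$ and all $\widehat{\mathbf q}_{ij}$ as in Section 4.1.
2. For $i\le d$, set $\widehat{\boldsymbol\omega}_i=\operatorname{LP}(\mathbf e_i,R)$ and $\widehat{\mathbf v}_i=(\widehat{\mathbf q}_{ij}^{\mathsf T}\widehat{\boldsymbol\omega}_i)_{j\le d}$.
3. Set $\widehat{\boldsymbol\phi}_i=\operatorname{LP}((\widehat{\mathbf v}_i;\mathbf 0),R^4)$.
4. Return the ratios in Eq. (11), or zero if the denominator vanishes.

### A.2 Concentration on an Arbitrary Schedule

Products of four sub-exponential variables have heavy tails, and our samples are dependent. We combine clipping, as in Fan et al. (2021), with a finite-memory approximation in the spirit of Wu (2005). Choosing both in terms of the target accuracy avoids extra logarithmic factors.

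**Linear forms.** Let $\boldsymbol\eta_t\in\mathbb R^{Kd}$ collect all noises at time $t$. Expanding the exponential in (R1) gives $\mathbb Ee^{\lambda\eta}\le e^{2R^2\lambda^2}$ for each coordinate and $|\lambda|\le1/R$. Hence a linear form $Z$ in the noises, with square-summable coefficients $\mathbf a$, satisfies
$$\mathbb Ee^{\lambda Z}\le e^{2R^2\lambda^2|\mathbf a|_2^2}\qquad\text{if }|\lambda|\,|\mathbf a|_\infty\le1/R.\tag{14}$$
In particular, each fixed $L^p$ norm of $Z$ is at most $C|\mathbf a|_2$.

Call $V_t=\sum_{h\ge0}\mathbf a_h^{\mathsf T}\boldsymbol\eta_{t-h}$ *admissible* if $|\mathbf a_h|_2\le Re^{(L-h)/R}$ for all $h$. By (R2), both $z^a_{k,t-\ell}$ and $x^a_{t-\ell}/\sqrt K$ are admissible for $0\le\ell\le L$.

**Lemma A.1 (Clipped moments).** Let $V^1,\dots,V^r$ be admissible, with $r\in\{2,4\}$. Let $J$ be any set of $n$ times and let $0<\delta\le1$. Write $[v]$ for $v$ clipped at $\pm\tau$, where $\tau=\delta^{-1/8}$. With probability at least $1-5e^{-n\delta^2}$,
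$$\Big|\frac1n\sum_{t\in J}\prod_u[V^u_t]-\mathbb E\prod_uV^u_0\Big|\le C\delta.$$

*Proof.* Let $V_t^{u,g}$ retain the terms $h<g$ of $V_t^u$. Put $P_t=\prod_u[V^u_t]$ and $P^g_t=\prod_u[V^{u,g}_t]$. Clipping is 1-Lipschitz and does not increase magnitudes. Telescoping the product and applying Hölder's inequality gives
$$\|P_t-P_t^g\|_{L^2}\le Ce^{-g/R}.\tag{15}$$
Choose $b=\lceil\delta^{-1/2}\rceil$. Then $e^{-b/R}\le C\delta^2$ and $b\tau^4\le2/\delta$.

*Bias.* Let $V_*=\max_u|V^u_0|$. Clipping changes the expectation by at most $\mathbb E[V_*^r\mathbf 1\{V_*>\tau\}]\le\tau^{-8}\,\mathbb EV_*^{r+8}\le C\delta$. By Eq. (15), $\mathbb EP_t^b$ is therefore within $C\delta$ of $\mathbb E\prod_uV^u_0$.

*Finite-memory part.* For $g\ge b$, the variables $P^b_t$ and $P^b_{t+g}$ are independent. For $1\le g<b$, the variable $P^g_{t+g}$ is independent of $P^b_t$, and Eq. (15) gives $|\operatorname{Cov}(P^b_t,P^b_{t+g})|\le Ce^{-g/R}$. Thus $\operatorname{Var}(\sum_{t\in I}P^b_t)\le C|I|$ for every finite set $I$.

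Partition the time axis into intervals of length $b$, and sum $P_t^b-\mathbb EP_t^b$ over the part of $J$ in each interval. The odd-numbered sums are independent, as are the even-numbered sums. Each is bounded by $4/\delta$, and their variances total at most $Cn$. By Bernstein's inequality, the total of either group exceeds $C'n\delta$ in magnitude with probability at most
$$2\exp\Big(-\frac{C'^2n^2\delta^2}{2(Cn+4C'n/3)}\Big)\le2e^{-n\delta^2},$$
for a sufficiently large $C'$.

*Remainder.* Choose $\epsilon=C\delta^2$ so that $\sum_u\sum_{h\ge b}|\mathbf a^u_h|_2\le\epsilon$. For any fixed signs, $\sum_{t\in J}\sum_u\pm(V^u_t-V^{u,b}_t)$ is a linear form in the noises. Its coefficient vector at each time has Euclidean norm at most $\epsilon$, and these norms sum to at most $n\epsilon$. Its squared coefficients therefore sum to at most $n\epsilon^2$.

Apply Eq. (14) with $\lambda=1/(R\epsilon)$ and sum over all sign choices:
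$$\mathbb E\exp\Big(\frac1{R\epsilon}\sum_{t\in J}\sum_u|V^u_t-V^{u,b}_t|\Big)\le2^{4n}e^{2n}.$$
By Markov's inequality, the double sum is at most $6R\epsilon n$ with probability at least $1-e^{-n}$. On this event, $n^{-1}\sum_{t\in J}|P_t-P^b_t|\le6R\tau^3\epsilon\le C\delta$. Adding the three contributions proves the lemma. □

### A.3 Proof of the Upper Bound

**Moment errors.** Eq. (6) involves at most $3K(L+1)d^3$ expectations over all mechanisms and lags. We have $\Lambda\le C\log(Kd/\alpha)$, so Eq. (5) and the hypothesis on $N$ ensure $\delta\le1$. By Lemma A.1, with probability at least $1-\alpha$, every expectation is estimated within $C\delta$.

All these expectations are bounded by $C$, and $\sigma\delta\le\sqrt{2\Lambda/N}$. On this event, for every mechanism and all $i,j$,
$$|\widehat{\boldsymbol\Gamma}-\boldsymbol\Gamma|_{\max}\le\varepsilon,\qquad|\widehat{\mathbf q}_{ij}-\mathbf q_{ij}|_\infty\le\varepsilon,\qquad\varepsilon=C\sqrt{\Lambda/N}.\tag{16}$$

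**Stability of the linear program.** Suppose $\boldsymbol\Gamma\mathbf u=\mathbf b$, $|\mathbf u|_1\le B$ and $|\widehat{\mathbf b}-\mathbf b|_\infty\le\varepsilon'$. Since $\mathbf u$ is feasible, $\widehat{\mathbf u}=\operatorname{LP}(\widehat{\mathbf b},B)$ has objective value at most $B\varepsilon+\varepsilon'$. Hence $|\boldsymbol\Gamma\widehat{\mathbf u}-\mathbf b|_\infty\le2(B\varepsilon+\varepsilon')$, and (R3) gives
$$|\widehat{\mathbf u}-\mathbf u|_\infty\le2R(B\varepsilon+\varepsilon').\tag{17}$$

*Proof of Theorem 5.1.* By (R3), $|\boldsymbol\omega_i|_1\le R$. Eq. (17) then gives $|\widehat{\boldsymbol\omega}_i-\boldsymbol\omega_i|_\infty\le C\varepsilon$. Expanding the cumulant in the independent noises,
$$Q_\ell(i,j,a)=\sum_{h\ge\ell}\sum_u\kappa_u(\boldsymbol\Psi_h)_{iu}^2(\boldsymbol\Psi_h)_{ju}(\boldsymbol\Psi_{h-\ell})_{au}.$$
Sum absolute values over $a$ using the column bound in (R2), then over $u$ using the row bound, and finally over $h$ and $\ell$. This gives $|\mathbf q_{ij}|_1\le C$. Therefore
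$$|(\widehat{\mathbf v}_i-\mathbf v_i)_j|\le|\widehat{\mathbf q}_{ij}-\mathbf q_{ij}|_\infty|\widehat{\boldsymbol\omega}_i|_1+|\mathbf q_{ij}|_1|\widehat{\boldsymbol\omega}_i-\boldsymbol\omega_i|_\infty\le C\varepsilon.$$

Next, $|\mathbf v_i|_1=|\kappa_i|s_i|\mathbf g_i|_1\le R^3$, so $|\boldsymbol\phi_i|_1\le R^4$. A second use of Eq. (17) gives $|\widehat{\boldsymbol\phi}_i-\boldsymbol\phi_i|_\infty\le C\varepsilon$.

Finally, $|(\boldsymbol\phi_i)_i|=|\kappa_i|\ge1/R$. The hypothesis on $N$ makes the estimated denominator at least $1/(2R)$ in magnitude. Both ratios in Eq. (11) therefore have entrywise error at most $C\varepsilon$. □

### A.4 The Information in a Parent Exchange

Let $f(x)=e^{-\sqrt2|x|}/\sqrt2$ be the unit-variance Laplace density. Direct integration gives
$$\mathrm{KL}\big(f(\cdot-u)\,\|\,f\big)=\sqrt2|u|+e^{-\sqrt2|u|}-1\le u^2.\tag{18}$$
The next lemma is a finite-shift analogue of Stam's (1959) inequality, combined with a standard coupling argument (cf. Polyanskiy & Wu, 2016).

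**Lemma A.2 (Smoothing by a sum).** Let $\mathbf Z$ be a sum of $r$ independent vectors, each with independent coordinates of density $f$. If $(\mathbf U,\mathbf U')$ is independent of $\mathbf Z$, then
$$\mathrm{KL}\big(\operatorname{Law}(\mathbf U'+\mathbf Z)\,\|\,\operatorname{Law}(\mathbf U+\mathbf Z)\big)\le\mathbb E|\mathbf U-\mathbf U'|_2^2/r.$$

*Proof.* For deterministic shifts, divide each shift equally among the $r$ summands. Eq. (18) and data processing give the bound $r\,|(\mathbf U-\mathbf U')/r|_2^2$. Joint convexity of relative entropy extends it to random shifts. □

We also need to know how much an observed effect moves the law of its cause. Write $\mathsf W_2$ for the quadratic Wasserstein distance.

**Lemma A.3 (Posterior displacement).** For $0<\beta\le1/4$ and any $y$, the density $\pi_y(x)\propto f(x)f(y-\beta x)$ satisfies $\mathsf W_2^2(\pi_y,f)\le14\beta^2$.

*Proof.* Let $f_\pm(x)\propto f(x)e^{\pm\sqrt2\beta x}$. The function $x\mapsto\log f(y-\beta x)$ is $\sqrt2\beta$-Lipschitz, so $f_+/\pi_y$ and $\pi_y/f_-$ are nondecreasing. The same holds with $f$ in place of $\pi_y$. Hence the quantile functions of $\pi_y$ and $f$ both lie between those of $f_-$ and $f_+$. On the line, $\mathsf W_2$ is the $L^2$ distance between quantile functions, so $\mathsf W_2(\pi_y,f)\le\mathsf W_2(f_+,f_-)$.

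For independent standard exponentials $E_1,E_2$, the density $f_\pm$ is that of
$$\frac{E_1}{\sqrt2(1\mp\beta)}-\frac{E_2}{\sqrt2(1\pm\beta)}.$$
These two variables differ by $\sqrt2\beta(E_1+E_2)/(1-\beta^2)$. The second moment of this difference is $12\beta^2/(1-\beta^2)^2\le14\beta^2$. □

**The family.** Fix a lag $\ell\in\{1,\dots,L\}$ that minimizes $n_\ell$. Group the first $3d_0$ variables into $d_0\ge2$ triples $(i,i',j)$. Put $K_0=\max\{1,\lfloor K/4\rfloor\}$ and form the mechanism pairs $(2g-1,2g)$ for $g\le K_0$. Call the remaining mechanisms *idle*. All noises have density $f$, and $\mathbf S_k=\mathbf I$.

In the *base model*, on every triple, the odd member of each pair has the edge $i\to j$ and the even member has the edge $i'\to j$. These edges have lag $\ell$ and weight $\beta$. There are no other edges.

An *alternative* selects one pair and one triple, and exchanges the two parents there. There are $K_0d_0$ alternatives.

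**Theorem A.4 (Information bound).** Let $P_0$ and $P_1$ be the laws of the infinite aggregate together with the state measurements, under the base model and an alternative, respectively. Then
$$\mathrm{KL}(P_1\|P_0)\le228\,\beta^2N.$$

*Proof.* Variables outside the selected triple are independent of it and have the same law in both models. For the selected triple and each time $t$, form the block
$$X_k=z^i_{k,t-\ell},\qquad X'_k=z^{i'}_{k,t-\ell},\qquad Y_k=z^j_{k,t},\qquad k=1,\dots,K.$$
These blocks are independent over $t$ and contain every variable of the triple exactly once. Let $(a,b)$ be the selected pair and put $\xi_k=\eta^j_{k,t}$. In the base model,
$$Y_a=\beta X_a+\xi_a,\qquad Y_b=\beta X'_b+\xi_b.$$
The alternative uses $X'_a$ and $X_b$ instead.

The three sums over $k$ are always observed. The individual causes $(X_k,X'_k)$ are observed if $t-\ell\in\mathcal O$, and the individual effects $Y_k$ are observed if $t\in\mathcal O$. Relative entropy adds over blocks, which are of four types.

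*Neither time is measured.* Within the block, the alternative is the base model with $a$ and $b$ interchanged. The three sums have the same joint law, so the contribution is zero.

*Both times are measured.* Condition on the causes and apply Eq. (18). The contribution is at most
$$\beta^2\,\mathbb E(X_a-X_a')^2+\beta^2\,\mathbb E(X_b-X_b')^2=4\beta^2.$$
By data processing, this bound also holds for every other type.

*Only the earlier time is measured.* The causes have the same law in both models. Given the causes, $\sum_kY_k$ is a translate of $\sum_k\xi_k$. The two translations differ by $\beta(X_a-X'_a-X_b+X'_b)$. By Lemma A.2, the contribution is at most $4\beta^2/K$.

*Only the later time is measured.* If $K\le3$, the contribution is at most $4\beta^2\le12\beta^2/K$. Suppose $K\ge4$, so that at least $K/2$ mechanisms are idle.

The vector $(Y_k)_k$ has the same law in both models, so we condition on it. The remaining observation is $\sum_k(X_k,X'_k)$. Its terms are conditionally independent, and only those of $a$ and $b$ change law. The idle terms still have independent coordinates of density $f$. The terms of the other paired mechanisms add a common independent variable, so removing them can only increase the divergence.

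The four causes in mechanisms $a$ and $b$ are conditionally independent, with these laws:

| | $X_a$ | $X_b$ | $X'_a$ | $X'_b$ |
|---|---|---|---|---|
| Base | $\pi_{Y_a}$ | $f$ | $f$ | $\pi_{Y_b}$ |
| Alternative | $f$ | $\pi_{Y_b}$ | $\pi_{Y_a}$ | $f$ |

Couple the two laws in each column optimally, independently across columns. By Lemma A.3, each difference has second moment at most $14\beta^2$. The two versions of $(X_a+X_b,X'_a+X'_b)$ therefore have expected squared distance at most $2\cdot4\cdot14\beta^2=112\beta^2$. Lemma A.2, with the idle terms as $\mathbf Z$, bounds the contribution by $224\beta^2/K$.

There are $n_\ell$ blocks of the second type and at most $m$ of each of the last two types. The total is at most $4\beta^2n_\ell+228\beta^2m/K\le228\beta^2N$. □

### A.5 Proofs of the Lower Bounds

We use an elementary form of the multiple-testing bound of Birgé (2005).

**Lemma A.5 (Testing).** Let $M\ge1$. If disjoint events $E_0,\dots,E_M$ satisfy $P_v(E_v)\ge0.8$ for all $v$, then $\max_{v\ge1}\mathrm{KL}(P_v\|P_0)\ge0.3\log(5M)$.

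*Proof.* Some $v\ge1$ has $P_0(E_v)\le1/(5M)$. Data processing applied to the indicator of $E_v$ gives $\mathrm{KL}(P_v\|P_0)\ge0.8\log(5M)-\log2\ge0.3\log(5M)$. □

**Regularity of the constructions.** In both families below, each mechanism has at most one nonzero lag matrix $\mathbf A$, at lag $\ell$. It satisfies
$$\|\mathbf A\|\le\beta,\qquad\mathbf A^2=\mathbf A\mathbf W=\mathbf 0,\qquad\|\mathbf W\|\le1/2.$$
Hence $\mathbf z_t=(\mathbf I-\mathbf W)^{-1}(\boldsymbol\eta_t+\mathbf A\boldsymbol\eta_{t-\ell})$. This gives $\|\boldsymbol\Psi_0\|\le2$ and $\|\boldsymbol\Psi_\ell\|\le1/2$. All other $\boldsymbol\Psi_h$ vanish, so (R2) holds.

The lagged edges of a mechanism are vertex-disjoint. Thus the window covariance $\widetilde{\boldsymbol\Gamma}$ of $\boldsymbol\eta_t+\mathbf A\boldsymbol\eta_{t-\ell}$ satisfies $\|\widetilde{\boldsymbol\Gamma}-\mathbf I\|\le\beta+\beta^2\le5/16$. It follows that $\|\boldsymbol\Gamma^{-1}\|\le(3/2)^2(16/11)<4$, which gives (R3).

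Laplace noise has fourth cumulant $3$ and satisfies (R1). All edge weights will be at least $\beta$, so both families lie in $\mathcal M_\beta$.

*Proof of Theorem 5.2.* Use the family of Appendix A.4 with $d_0=\lfloor d/3\rfloor$. Its members have distinct labeled graphs. For a reliable procedure, Lemma A.5 and Theorem A.4 give
$$228\,\beta^2N\ge0.3\log(5K_0d_0).\tag{19}$$
Since $K_0\ge K/8$, $d_0\ge d/24$ and $K_0d_0\ge1$, the right side is at least a universal multiple of $\log(Kd)$.

For recovery up to relabeling, keep only the $d_0-1$ alternatives that use the first pair and a triple other than the last. For each model, consider the set of triples on which some mechanism chooses a different parent position ($i$ or $i'$) than it does on the last triple. This set is invariant under relabeling. It is empty for the base model, and is the selected triple for an alternative. The models are therefore distinct up to relabeling, and Eq. (19) holds with $d_0-1$ in place of $K_0d_0$. □

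**Connecting the graphs.** Now take $d_0=\lfloor d/12\rfloor$ and call the first $3d_0$ variables the *core*. Put $q=d-3d_0-1$ and $p_u=3d_0+u$ for $1\le u\le q$. To every member of the family, add the instantaneous equations
$$\begin{aligned}z^{p_u}_{k,t}&=\tfrac14\mathbf 1\{u>1\}\,z^{p_{u-1}}_{k,t}+\tfrac14\mathbf 1\{u\le3d_0\}\,z^u_{k,t}+\eta^{p_u}_{k,t},\\ z^d_{k,t}&=w_kz^{p_q}_{k,t}+\eta^d_{k,t},\qquad w_k=\tfrac14+\tfrac{k^2}{4K^2}.\end{aligned}\tag{20}$$
Every core variable feeds one long path. Only the final edge of that path has a mechanism-specific weight.

*Proof of Theorem 5.3.* Part 1 follows from the construction.

For part 2, note that core variable $u$ enters $z^{p_q}_{k,t}$ with coefficient $\gamma_u=4^{-(q-u+1)}$. For a triple $(i,i',j)$,
$$\operatorname{Cov}(x^d_t,x^i_{t-\ell})=\beta\gamma_j\sum_kw_k\mathbf 1\{\text{mechanism }k\text{ has }i\to j\}.$$
An alternative changes this covariance only for its own triple. For pair $g$, the change is $\beta\gamma_j(4g-1)/(4K^2)$. This is nonzero and determines $g$, so the aggregate autocovariances are pairwise distinct.

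For part 3, define an auxiliary process by subtracting
$$\Delta_{k,t}=w_k\sum_{u\le3d_0}\gamma_uz^u_{k,t}$$
from $z^d_{k,t}$. Since $q-3d_0+1\ge d/2$, we have $\sum_u\gamma_u\le\frac43\,2^{-d}$. Also $w_k\le1/2$, and core variables have variance at most $17/16$. Hence $\mathbb E\Delta_{k,t}^2\le4^{-d}$.

Condition on all noises except those of variable $d$, and apply Eq. (18). Over times $1,\dots,T$, the divergence between the true and auxiliary processes is at most $KT4^{-d}\le1/50$. By Pinsker's inequality, their observations are within $0.1$ in total variation. A reliable procedure therefore succeeds with probability at least $0.8$ on every auxiliary process.

In the auxiliary process, variable $d$ depends only on non-core noises. Each path variable is a linear function of the current core state plus non-core noise, with the same coefficients in every mechanism. Its aggregate is therefore that same function of the core aggregate, plus non-core noise.

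It follows that all auxiliary observations can be generated from the core observations and independent noise, by a rule common to the whole family. By data processing, Theorem A.4 bounds their divergences. Lemma A.5 then gives Eq. (19), and again $d_0\ge d/24$. The argument for recovery up to relabeling is unchanged. □

### A.6 Common Schedules

*Proof of Corollary 5.4.* For $m\ge2L$ consecutive times, $m/2\le N\le2m$. If some $n_\ell$ vanishes, then $N=m/K$. The first two rows follow from Theorems 5.1 and 5.2.

For the random schedule, $\mathbb En_\ell\in[\rho^2T/2,\rho^2T]$ for $1\le\ell\le L$, and $\mathbb Em\in[\rho T/2,\rho T]$. Each indicator in $n_\ell$ is correlated with at most two others, so $\operatorname{Var}n_\ell\le3\,\mathbb En_\ell$. Also $\operatorname{Var}m\le\mathbb Em$.

Suppose $T\rho(\rho+1/K)\ge CN_*$. Apply Chebyshev's inequality to every $n_\ell$ if $\rho\ge1/K$, and to $m$ otherwise. It gives $N\ge T\rho(\rho+1/K)/8$ with probability at least $0.95$. Theorem 5.1 with $\alpha=0.05$, applied conditionally on the schedule, proves sufficiency.

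For necessity, fix $\ell=1$ in the family of Appendix A.4. Given the schedule, the proof of Theorem A.4 bounds each divergence by $228\beta^2(n_1+m/K)$. The schedule is independent of the process, so averaging bounds the joint divergence by $228\beta^2T\rho(\rho+1/K)$. Lemma A.5 completes the proof. □

### A.7 Limitations

The lower bounds are worst-case statements. Particular models may be easier, and likelihood methods may improve the constants. We do not optimize the dependence on $L$ or $R$, and we do not determine whether UCD attains the optimal rate. Nonlinear mechanisms and schedules chosen in response to the observed data are not covered.
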